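\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title[Observability for 1D Schr\"odinger equations]
{An elementary proof of quantitative observability for one-dimensional
Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Su, Sun and Yuan proved that the Schr\"odinger equation on $\R$ with a real,
bounded and continuous potential is observable from thick sets in every time
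$T>0$, with cost $Ce^{C/T^{2}}$. We give a short, self-contained proof which
applies directly to all real bounded measurable potentials and lowers the cost
to $Ce^{C/T}$. It consists in iterating one weighted resolvent estimate, obtained
by variation of constants. No spectral inequality, heat equation, FBI transform
or compactness argument is used, and low and high frequencies are treated
together.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Main result}
Let $V\in L^{\infty}(\R)$ be real-valued. This note is about the equation
\begin{equation}\label{equ:S}
i\partial_{t}u-\partial_{x}^{2}u+V(x)u=0,\qquad u_{|t=0}=u_{0}\in L^{2}(\R).
\end{equation}
We want to bound the mass of $u_{0}$ by the mass that the solution leaves on a set
$\Omega$ during a time $T$, which may be very short. The constant in such a bound
is called the cost. The relevant sets are the following ones.

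\begin{definition}
Given $L>0$ and $\zeta\in(0,1)$, a measurable set $\Omega\subset\R$ is called
$(L,\zeta)$-thick when $|\Omega\cap I|\ge\zeta L$ for every interval $I$ of
length $L$.
\end{definition}

\begin{theorem}\label{thm:main}
For each $\zeta\in(0,1)$ there is a constant $K=K(\zeta)>0$ with the following
property. If $\Omega$ is $(L,\zeta)$-thick, $V\in L^{\infty}(\R)$ is real-valued
and $T>0$, then every solution of~\eqref{equ:S} satisfies
\begin{equation}\label{est:main}
\|u_{0}\|_{L^{2}(\R)}^{2}\le\frac{1}{T}
\exp\left(K\Big(1+L\|V\|_{L^{\infty}}^{1/2}+\frac{L^{2}}{T}\Big)\right)
\int_{0}^{T}\|u(t)\|_{L^{2}(\Omega)}^{2}\dd t.
\end{equation}
\end{theorem}

Since $T^{-1}\le e^{1/T}$ and $T^{-1}\le 1+T^{-2}$, the cost in~\eqref{est:main}
is at most $Ce^{C/T}$, and also at most $Ce^{C/T^{2}}$, for all $T>0$ and some $C$
depending only on $\|V\|_{L^{\infty}}$, $L$ and $\zeta$. Thus
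Theorem~\ref{thm:main} contains the main theorem of
Su--Sun--Yuan~\cite[Theorem 1.2]{SSY}. The power of $T$ in $e^{C/T}$ cannot be
improved in general, see Remark~\ref{rk:sharp}.

As in~\cite{SSY}, the usual duality argument~\cite{Lions} turns
\eqref{est:main} into a control statement.

\begin{corollary}
Let $\Omega$, $V$ and $T$ be as in Theorem~\ref{thm:main}. Any state in
$L^{2}(\R)$ can be driven to any other one in time $T$ by the equation
$i\partial_{t}u-\partial_{x}^{2}u+Vu=\mathbf{1}_{\Omega}f$, with a suitable
$f\in L^{2}((0,T)\times\R)$.
\end{corollary}

\subsection{Previous results}
For $V=0$, Huang--Wang--Wang~\cite{HWW} and Martin--Pravda-Starov~\cite{MPS}
showed that a set is observable in some time if and only if it is thick.
Arbitrarily short times were reached in~\cite{SSY}, for bounded continuous
potentials; an extension to $L^{\infty}$ by approximation is sketched there.
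That proof has three parts. Low frequencies are handled by a spectral inequality,
which rests on Zhu's propagation of smallness in the plane~\cite{Zhu}, and hence
on quasiconformal maps. High frequencies are handled by a resolvent estimate going
back to Green~\cite{Green}. The two are then joined by Phung's
method~\cite{Phung}, which passes through the heat equation and an FBI transform.

Later work has widened the scope of this result.
Le Balc'h--Yu~\cite{LBY} treat bounded potentials on $\R^{d}$, for sets which
become dense at finer scales near infinity, and also rely on a spectral inequality.
Green--Kleinhenz~\cite[Theorem G]{GK} give an abstract criterion, with an explicit
cost, by which a resolvent estimate that improves at high frequency implies
observability in any time. Chen--Liu--Liu~\cite{CLL} and Wang~\cite{Wang} prove
that thick sets are observable in any time for the unbounded potentials $|x|$ and
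$|x|^{p}$, $0<p<1$, respectively. They avoid the heat equation by combining local
ODE estimates with compactness and unique continuation, but this gives no bound on
the cost. Unbounded potentials are not considered here.

\subsection{Comments on the proof}
Write $H=-\partial_{x}^{2}+V$, and cut $\R$ into cells of length $h=L/N$ with $N$
large. On one cell, the equation $f''+\lambda f=F$ is solved explicitly and the
source $F$ contributes with a factor $h^{2}$, uniformly in $\lambda\ge0$. The set
$\Omega$ may miss many cells, but it has density at least $\zeta$ in one of any $N$
consecutive cells. Moving from a cell to the next loses a fixed factor. We record
these losses in a weight $w$ with $C^{-N}\le w\le1$, and obtain
\[
\|f\|_{L^{2}(w)}\le C\|f\|_{L^{2}(\Omega)}+Ch^{2}\|(H-\lambda)f\|_{L^{2}(w)},
\qquad\lambda\ge0.
\]
Removing the weight at this stage would destroy the gain $h^{2}$. The point is
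that \emph{the same weighted norm appears on both sides}, so the estimate can be
iterated $N$ times and the weight removed only once, at the end. We apply it to
the Fourier transform in time of $\chi(t)u(t)$, where $\chi(t)=\sin^{N}(\pi t/T)$.
Then $H-\lambda$ acts by differentiating $\chi$, which costs $\pi N/T$. Each
iteration therefore gains $Ch^{2}N/T=CL^{2}/(NT)$, and $N$ iterations beat the loss
$C^{N}$ once $N$ is a large multiple of $L^{2}/T$.

Several ingredients are borrowed. Lemma~\ref{le:ode} is essentially known: compare
\cite[Lemmas 4.1 and 4.2]{SSY} for large $\lambda$,
\cite[Proposition 3.1]{CLL} for all $\lambda\ge0$, and the two-term case of the
Tur\'an--Nazarov inequality~\cite{Nazarov}. We prove it in full. The passage from a
resolvent estimate to observability by a time cutoff and Plancherel's theorem is
due to Burq--Zworski~\cite{BZ} and Miller~\cite{Miller05}. The weight is a discrete
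relative of Carleman weights, and cutoffs whose first $N$ derivatives grow like
powers of $N$ are a classical device of Ehrenpreis and
H\"ormander~\cite[Chapter I]{Hormander}. Trading two space derivatives for one time
derivative also underlies the flatness method of
Martin--Rosier--Rouchon~\cite{MRR}. Our contribution is the weighted form of the
resolvent estimate and its iteration, which replace all three parts of the proof
in~\cite{SSY}.

Section~\ref{S:nota} fixes the notation, Section~\ref{S:reso} proves the weighted
estimate, and Section~\ref{S:main} deduces Theorem~\ref{thm:main} from it.

\section{Notation and conventions}\label{S:nota}

We abbreviate $\|f\|_{E}=\|f\|_{L^{2}(E)}$ for a measurable set $E\subset\R$, and
$\|V\|_{\infty}=\|V\|_{L^{\infty}(\R)}$. For a bounded weight $w>0$ and for
$\chi\in L^{1}(\R)$, we put
\[
\|f\|_{w}^{2}=\int_{\R}|f(x)|^{2}w(x)\dd x,\qquad
\widehat{\chi}(\lambda)=\frac{1}{\sqrt{2\pi}}\int_{\R}e^{-i\lambda t}\chi(t)\dd t.
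\]
The operator $H=-\partial_{x}^{2}+V$ is self-adjoint on $H^{2}(\R)$, and the
solution of~\eqref{equ:S} is $u(t)=e^{itH}u_{0}$. Replacing $V$ by
$V+\|V\|_{\infty}$ multiplies $u(t)$ by a phase and at most doubles
$\|V\|_{\infty}$. In proving Theorem~\ref{thm:main} we may therefore assume that
$V\ge0$, so that the spectrum of $H$ lies in $[0,\infty)$.

\section{Resolvent estimate}\label{S:reso}

\subsection{Estimate on an interval}

\begin{lemma}\label{le:ode}
Let $I$ be an interval of length $\ell>0$, let $0<\theta<1$, and let
$\omega\subset I$ be measurable with $|\omega|\ge\theta\ell$. For all $\lambda\ge0$
and $f\in H^{2}(I)$,
\[
\|f\|_{I}^{2}\le2500\,\theta^{-3}
\left(\|f\|_{\omega}^{2}+\ell^{4}\|f''+\lambda f\|_{I}^{2}\right).
\]
\end{lemma}

\begin{proof}
By rescaling, and by separating real and imaginary parts, we may take $I=[0,1]$
and $f$ real. Put $F=f''+\lambda f$, $k=\sqrt{\lambda}$ and $m=\max(1,k)$. Let
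$s(x)=\sin(kx)/k$, with $s(x)=x$ if $k=0$, and note that $|s|\le1/m$ on $[-1,1]$.
Variation of constants gives $f=p+r$, where
\[
p''+k^{2}p=0,\qquad r(x)=\int_{0}^{x}s(x-y)F(y)\dd y,\qquad
\max_{I}|r|\le\|F\|_{I}.
\]
Let $M=\max_{I}|p|$. We claim that
\begin{equation}\label{est:p}
M\le34\,\theta^{-3/2}\|p\|_{\omega}.
\end{equation}
Assume $M>0$, and set $\varepsilon=\theta/24$ and
$E=\{y\in I:|p(y)|\le\varepsilon M\}$. The identity
$p(x)=p(y)\cos(k(x-y))+p'(y)s(x-y)$ shows that $M\le|p(y)|+|p'(y)|/m$ for every
$y\in I$. Hence $|p'|\ge mM/2$ on $E$. Moreover, $p$ is a sinusoid of frequency $k$
or an affine function, so $I$ is the union of at most $2+k/\pi\le3m$ intervals on
which $p$ is monotone. Each of them contributes at most $2\varepsilon M$ to
$\int_{E}|p'|$. Therefore
\[
\frac{mM}{2}|E|\le\int_{E}|p'(y)|\dd y\le6m\varepsilon M,
\qquad\text{so that}\qquad|E|\le\frac{\theta}{2}.
\]
Thus $|\omega\setminus E|\ge\theta/2$ and
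$\|p\|_{\omega}^{2}\ge\frac{\theta}{2}\varepsilon^{2}M^{2}=\theta^{3}M^{2}/1152$,
which proves~\eqref{est:p}.

Since $\|p\|_{\omega}\le\|f\|_{\omega}+\|F\|_{I}$, we obtain
\[
\|f\|_{I}\le M+\|F\|_{I}\le35\,\theta^{-3/2}\left(\|f\|_{\omega}+\|F\|_{I}\right),
\]
and the lemma follows by squaring.
\end{proof}

\subsection{Weighted estimate on the line}
From now on we fix the constants
\[
A=2500\,(\zeta/2)^{-3}\qquad\text{and}\qquad B=256A.
\]

\begin{proposition}\label{prop:reso}
Let $\Omega$ be $(L,\zeta)$-thick and let $V\in L^{\infty}(\R)$. Let $N\ge1$ be an
integer such that $h=L/N$ satisfies $Bh^{4}\|V\|_{\infty}^{2}\le1$. Then there is a
measurable weight $w$, with $B^{-N}\le w\le1$, such that for all $\lambda\ge0$ and
$f\in H^{2}(\R)$,
\begin{equation}\label{est:reso}
\|f\|_{w}^{2}\le B\|f\|_{\Omega}^{2}+Bh^{4}\|(H-\lambda)f\|_{w}^{2}.
\end{equation}
\end{proposition}

\begin{proof}
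\textbf{Step 1.} The weight. For $j\in\Z$, let $I_{j}=[jh,(j+1)h)$. Call $j$
\emph{good} if $|\Omega\cap I_{j}|\ge\zeta h$, and \emph{bad} otherwise. By
thickness, one of any $N$ consecutive integers is good. So the least integer
$d_{j}\ge0$ for which $j-d_{j}$ is good satisfies $d_{j}<N$. We let $w$ be equal to
$w_{j}=(2A)^{-d_{j}}$ on $I_{j}$. Then $B^{-N}\le w\le1$, and
\[
w_{j}=1\ \text{ if $j$ is good},\qquad
w_{j}=\frac{w_{j-1}}{2A}\ \text{ if $j$ is bad}.
\]

\textbf{Step 2.} Summation over the cells. Put $F=f''+\lambda f$. We use
Lemma~\ref{le:ode} with $\theta=\zeta/2$. If $j$ is good, we take $I=I_{j}$ and
$\omega=\Omega\cap I_{j}$, which gives
\[
w_{j}\|f\|_{I_{j}}^{2}\le A\|f\|_{\Omega\cap I_{j}}^{2}
+Ah^{4}w_{j}\|F\|_{I_{j}}^{2}.
\]
If $j$ is bad, we take $I=I_{j-1}\cup I_{j}$ and $\omega=I_{j-1}$, and multiply by
$w_{j}$. As $Aw_{j}=\frac12w_{j-1}$ and $w_{j}\le w_{j-1}$, this gives
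\[
w_{j}\|f\|_{I_{j}}^{2}\le\frac12w_{j-1}\|f\|_{I_{j-1}}^{2}
+16Ah^{4}\left(w_{j-1}\|F\|_{I_{j-1}}^{2}+w_{j}\|F\|_{I_{j}}^{2}\right).
\]
Adding these inequalities over $j\in\Z$, we find
\[
\|f\|_{w}^{2}\le\frac12\|f\|_{w}^{2}+A\|f\|_{\Omega}^{2}+32Ah^{4}\|F\|_{w}^{2}.
\]
Finally, $F=Vf-(H-\lambda)f$ and $64Ah^{4}\|V\|_{\infty}^{2}\le\frac14$, so
\[
32Ah^{4}\|F\|_{w}^{2}\le\frac14\|f\|_{w}^{2}+64Ah^{4}\|(H-\lambda)f\|_{w}^{2}.
\]
Since $\|f\|_{w}$ is finite, we can absorb $\frac34\|f\|_{w}^{2}$ into the left-hand
side, and \eqref{est:reso} follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{S:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Recall that $V\ge0$. By density we may assume $u_{0}\in H^{2}(\R)$, so that
$u\in C(\R;H^{2})\cap C^{1}(\R;L^{2})$. We write
$\mathcal{O}=\int_{0}^{T}\|u(t)\|_{\Omega}^{2}\dd t$. Let $N$ be the least integer
such that
\begin{equation}\label{def:N}
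N\ge\frac{4\pi BL^{2}}{T}+B^{1/4}L\|V\|_{\infty}^{1/2},
\end{equation}
and let $h=L/N$. Then $Bh^{4}\|V\|_{\infty}^{2}\le1$, so
Proposition~\ref{prop:reso} provides a weight $w$. We also have
\begin{equation}\label{def:q}
q:=Bh^{4}\Big(\frac{\pi N}{T}\Big)^{2}=\frac{\pi^{2}BL^{4}}{N^{2}T^{2}}
\le\frac{1}{16B}.
\end{equation}

\textbf{Step 1.} Fourier transform in time. Let $\chi(t)=\sin^{N}(\pi t/T)$ on
$[0,T]$ and $\chi=0$ elsewhere; its derivatives are taken on $[0,T]$. They vanish
at $0$ and $T$ up to order $N-1$. By the binomial formula, $\chi$ is on $[0,T]$ a
combination of exponentials $e^{ij\pi t/T}$ with $|j|\le N$, and the moduli of the
coefficients add up to $1$. Also, $\chi^{2}\ge2^{-N}$ on $[T/4,3T/4]$. Hence
\begin{equation}\label{est:chi}
|\chi^{(n)}|\le\Big(\frac{\pi N}{T}\Big)^{n}\quad(0\le n\le N),
\qquad\int_{0}^{T}\chi^{2}\dd t\ge\frac{T}{2}\,2^{-N}.
\end{equation}
For $0\le n\le N$ and $\lambda\in\R$, define
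\[
g_{n}(\lambda)=\frac{1}{\sqrt{2\pi}}\int_{0}^{T}
e^{-i\lambda t}\chi^{(n)}(t)u(t)\dd t\in H^{2}(\R),
\qquad a_{n}=\int_{0}^{\infty}\|g_{n}(\lambda)\|_{w}^{2}\dd\lambda.
\]
By~\eqref{equ:S}, we have
$(H-\lambda)(e^{-i\lambda t}u)=-i\partial_{t}(e^{-i\lambda t}u)$. An integration by
parts, with no boundary terms, then yields
\begin{equation}\label{equ:g}
(H-\lambda)g_{n}(\lambda)=ig_{n+1}(\lambda),\qquad0\le n<N.
\end{equation}

\textbf{Step 2.} Upper bound for $a_{0}$. Plancherel's theorem in $t$,
\eqref{est:chi}, the bound $w\le1$ and the conservation of mass give, for
$0\le n\le N$,
\[
\int_{0}^{\infty}\|g_{n}(\lambda)\|_{\Omega}^{2}\dd\lambda
\le\Big(\frac{\pi N}{T}\Big)^{2n}\mathcal{O},\qquad
a_{n}\le\Big(\frac{\pi N}{T}\Big)^{2n}T\|u_{0}\|_{\R}^{2}.
\]
We apply~\eqref{est:reso} to $f=g_{n}(\lambda)$, use~\eqref{equ:g}, and integrate
over $\lambda\ge0$:
\[
a_{n}\le B\Big(\frac{\pi N}{T}\Big)^{2n}\mathcal{O}+Bh^{4}a_{n+1},\qquad0\le n<N.
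\]
Chaining these $N$ inequalities and using~\eqref{def:q}, we get
\begin{equation}\label{est:up}
a_{0}\le B\mathcal{O}\sum_{n=0}^{N-1}q^{n}+q^{N}T\|u_{0}\|_{\R}^{2}
\le2B\mathcal{O}+\frac{T}{8}(2B)^{-N}\|u_{0}\|_{\R}^{2}.
\end{equation}

\textbf{Step 3.} Lower bound for $a_{0}$. Since $u(t)=e^{itH}u_{0}$, we have
$g_{0}(\lambda)=\widehat{\chi}(\lambda-H)u_{0}$. Let $\nu$ be the spectral measure
of $H$ at $u_{0}$. It is carried by $[0,\infty)$ and has mass
$\|u_{0}\|_{\R}^{2}$. As $\chi$ is real, $|\widehat{\chi}|$ is even, and so
\[
\int_{0}^{\infty}\|g_{0}(\lambda)\|_{\R}^{2}\dd\lambda
=\int_{[0,\infty)}\int_{-\mu}^{\infty}|\widehat{\chi}(\tau)|^{2}\dd\tau\dd\nu(\mu)
\ge\frac12\|u_{0}\|_{\R}^{2}\int_{0}^{T}\chi^{2}\dd t.
\]
Together with $w\ge B^{-N}$ and~\eqref{est:chi}, this gives
\begin{equation}\label{est:low}
a_{0}\ge\frac{T}{4}(2B)^{-N}\|u_{0}\|_{\R}^{2}.
\end{equation}
Comparing~\eqref{est:up} and~\eqref{est:low}, we arrive at
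\[
\|u_{0}\|_{\R}^{2}\le\frac{8(2B)^{N+1}}{T}\,\mathcal{O}.
\]
The integer $N$ exceeds the right-hand side of~\eqref{def:N} by less than $1$, and
$B$ depends only on $\zeta$. This is~\eqref{est:main}.
\end{proof}

\begin{remark}\label{rk:sharp}
Lower bounds of the form $e^{c/T}$ for the cost are classical, see
Miller~\cite{Miller04}. Here a Gaussian provides one. Let $V=0$ and let $\Omega$ be
a thick set which does not meet $(-R,R)$, where $R>0$. The solution
\[
u(t,x)=\Big(1-\frac{it}{T}\Big)^{-1/2}\exp\Big(-\frac{x^{2}}{4(T-it)}\Big)
\]
satisfies $\|u_{0}\|_{\R}^{2}=\sqrt{2\pi T}$ and $|u(t,x)|^{2}\le e^{-x^{2}/(4T)}$
for $0\le t\le T$. For such $t$ it follows that
$\|u(t)\|_{\Omega}^{2}\le e^{-R^{2}/(8T)}\sqrt{8\pi T}$. The cost is therefore at
least $(2T)^{-1}e^{R^{2}/(8T)}$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BZ}
N.~Burq and M.~Zworski,
\emph{Geometric control in the presence of a black box},
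J. Amer. Math. Soc. \textbf{17} (2004), 443--471.

\bibitem{CLL}
L.~Chen, H.~Liu and H.~Liu,
\emph{Observable sets for the Schr\"odinger equation with potential $|x|$},
arXiv:2610.09850.

\bibitem{Green}
W.~Green,
\emph{On the energy decay rate of the fractional wave equation on $\R$ with
relatively dense damping},
Proc. Amer. Math. Soc. \textbf{148} (2020), 4745--4753.

\bibitem{GK}
W.~Green and P.~Kleinhenz,
\emph{Observability of Schr\"odinger equations in Euclidean space},
arXiv:2604.11695.

\bibitem{Hormander}
L.~H\"ormander,
\emph{The Analysis of Linear Partial Differential Operators I},
Springer, Berlin, 1983.

\bibitem{HWW}
S.~Huang, G.~Wang and M.~Wang,
\emph{Observable sets, potentials and Schr\"odinger equations},
Comm. Math. Phys. \textbf{395} (2022), 1297--1343.

\bibitem{LBY}
K.~Le Balc'h and J.~Yu,
\emph{Application of uncertainty principles for decaying densities to the
observability of the Schr\"odinger equation},
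arXiv:2602.18371.

\bibitem{Lions}
J.-L.~Lions,
\emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes
distribu\'es}, Tome 1, Masson, Paris, 1988.

\bibitem{MPS}
J.~Martin and K.~Pravda-Starov,
\emph{Geometric conditions for the exact controllability of fractional free and
harmonic Schr\"odinger equations},
J. Evol. Equ. \textbf{21} (2021), 1059--1087.

\bibitem{MRR}
P.~Martin, L.~Rosier and P.~Rouchon,
\emph{Controllability of the 1D Schr\"odinger equation using flatness},
arXiv:1705.01052.

\bibitem{Miller04}
L.~Miller,
\emph{How violent are fast controls for Schr\"odinger and plate vibrations?},
Arch. Ration. Mech. Anal. \textbf{172} (2004), 429--456.

\bibitem{Miller05}
L.~Miller,
\emph{Controllability cost of conservative systems: resolvent condition and
transmutation},
J. Funct. Anal. \textbf{218} (2005), 425--444.

\bibitem{Nazarov}
F.~L.~Nazarov,
\emph{Local estimates for exponential polynomials and their applications to
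inequalities of the uncertainty principle type},
St. Petersburg Math. J. \textbf{5} (1994), 663--717.

\bibitem{Phung}
K.-D.~Phung,
\emph{Observability and control of Schr\"odinger equations},
SIAM J. Control Optim. \textbf{40} (2001), 211--230.

\bibitem{SSY}
P.~Su, C.~Sun and X.~Yuan,
\emph{Quantitative observability for one-dimensional Schr\"odinger equations with
potentials}, arXiv:2309.00963.

\bibitem{Wang}
Y.~Wang,
\emph{Observable sets for one-dimensional Schr\"odinger equations with
subquadratic power potentials}, arXiv:2611.32222.

\bibitem{Zhu}
Y.~Zhu,
\emph{Propagation of smallness for solutions of elliptic equations in the plane},
preprint, 2023.

\end{thebibliography}

\end{document}
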